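# Repeated Kernel Regression: When Can Fitted Values Be Smoothed Again?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply a kernel smoother with bandwidth $b$ to its own fitted values, for $k=k_n$ passes in all. Each observation is weighted by its estimated density raised to the power $-\alpha$, where $0\le\alpha\le1$; the standard smoother has $\alpha=0$. The response and the $p$ covariates are bounded, the kernel is continuous, symmetric and nonnegative with at most Gaussian tails, $nb^p\to\infty$, and $kb^2\to0$. We prove that the estimator is consistent for every distribution if and only if $k$ is bounded or $\alpha=1/2$. For the standard smoother with unbounded $k$, a square integrable covariate density guarantees consistency, and integrability of a smaller power does not. For the standard smoother and $p\ge2$, consistency for all distributions with a continuous regression function holds if and only if $kb^2\log(1/b)\to0$. Imposing external constraints before the last pass does not restore universal consistency.

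## 1 Introduction

Many nonparametric procedures smooth values that have already been smoothed. In regression with external information, Dai and Shao [6] compute kernel fitted values, adjust them to satisfy constraints obtained from an external dataset, and then smooth the adjusted values. Without the adjustment this is their double kernel regression estimator. They expect the second pass by itself to do neither good nor harm. For a smooth covariate density bounded away from zero and infinity, they identify two passes asymptotically with one pass using a convolution kernel.

In this paper we ask how many passes are harmless. The convolution picture suggests that $k$ passes with bandwidth $b$ act like one pass with bandwidth $b\sqrt k$, so that any $k$ with $kb^2\to0$ should be safe. A detail of [6] raises a second question. Its closed-form estimators use the standard kernel weights, whereas its least squares criterion also divides each observation by its own density estimate. Does the choice matter when the smoothing is repeated?

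For one standard pass, consistency under every covariate distribution is classical; see [13], [8], [12] and [7]. Weights involving a power $-\alpha$ of the density estimate are due to Coifman and Lafon [4]. They obtained the diffusion limits for smooth densities and noted that $\alpha=1/2$ makes the sampling density stationary. Keriven [9] analyzed finitely many passes in Gaussian models, and the limit $k\to\infty$ on a fixed graph. Bungert et al. [3] compared a growing number of passes with repeated convolution, for densities bounded away from zero and infinity. Boosting [5] smooths residuals and is a different iteration. We know of no distribution-free result for a growing number of passes over the fitted values.

We show that both weightings in [6] lose universal consistency as soon as $k$ is unbounded, however slowly it grows. Their geometric mean, $\alpha=1/2$, is the only member of the family that keeps it. For the other members, there are distributions under which *every* function with values in $[0,1]$ is a subsequential limit of the estimator. We also find the exact integrability exponent of the covariate density that prevents this. For the standard weights and $p\ge2$, we find the exact bandwidth condition for continuous regression functions. All results concern bounded responses and covariates and a common bandwidth for all passes.

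Section 2 defines the estimator and states the main results. Section 3 adds external constraints. The theorems are proved in the Appendix, using lemmas collected in Section 5.

## 2 The Use of Repeated Smoothing

### 2.1 Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)$, where $U$ is $p$-dimensional with distribution $\nu$. We estimate $\mu(u)=E(Y\mid U=u)$. For a kernel $\kappa$, a bandwidth $b$ and a fixed $\alpha\in[0,1]$, define

$$
K_j(u)=\kappa\Big(\frac{u-U_j}{b}\Big),\qquad d_j=\sum_{i=1}^nK_j(U_i),\qquad S_j(u)=\frac{K_j(u)d_j^{-\alpha}}{\sum_lK_l(u)d_l^{-\alpha}},
$$

with $0/0=0$. Let $S$ be the matrix with entries $S_{ij}=S_j(U_i)$, and let $\boldsymbol Y=(Y_1,\dots,Y_n)^\top$. The estimator with $k\ge1$ passes is

$$
\widehat\mu_k(u)=\sum_{j=1}^nS_j(u)\,(S^{k-1}\boldsymbol Y)_j. \tag{1}
$$

When $\alpha=0$, $\widehat\mu_1$ is the standard kernel estimator and $\widehat\mu_2$ is the double kernel estimator with equal bandwidths. The criterion in display (3) of the preprint of [6] is $\sum_{i,j}K_j(U_i)d_j^{-1}(Y_j-\mu_i)^2$. Its unconstrained minimizer is $S\boldsymbol Y$ with $\alpha=1$.

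We measure the distance between an estimator and a function $\psi$ by

$$
R(\widehat\mu,\psi)=E\int\min\{1,(\widehat\mu-\psi)^2\}\,d\nu .
$$

When both take values in $[0,1]$, this is the mean integrated squared error. An estimator is *consistent* if $R(\widehat\mu,\mu)\to0$. It is *universally consistent* if this holds for every distribution satisfying (A1) below.

Given the data, let $J_0,J_1,\dots$ be the Markov chain with transition matrix $S$ and with $J_0$ uniform on $\{1,\dots,n\}$. Then

$$
(S^k\boldsymbol Y)_i=E(Y_{J_k}\mid J_0=i,\ \text{data}). \tag{2}
$$

Informally, the chain starts from the covariate density $f$ and relaxes locally toward $f^{2-2\alpha}$. Unless $\alpha=1/2$, it may therefore end on a negligible fraction of the observations, even though it has moved only a short distance.

### 2.2 Asymptotic Theory

Let $\mathcal P$ be the space of distributions on $\{0,1\}\times[0,1]^p$ with the topology of weak convergence. For $r\ge1$, let $\mathcal P_r$ consist of the distributions with $P(Y=y,U\in du)=f_y(u)\,du$ and $f_0,f_1\in L^r$, under the $L^r$ distance between the pairs $(f_0,f_1)$. Both spaces are completely metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

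**Theorem 2.1.** *Assume the following conditions.*

*(A1) $Y\in[0,1]$ and $U\in[0,1]^p$.*

*(A2) The kernel $\kappa$ is continuous and even, $\kappa(0)>0$, and $0\le\kappa(u)\le c_1e^{-c_2\|u\|^2}$ for some $c_1,c_2>0$.*

*(A3) The nonrandom sequences $b=b_n$ and $k=k_n$ satisfy $nb^p\to\infty$ and $kb^2\to0$.*

*Then $\widehat\mu_k$ is universally consistent if and only if $k$ is bounded or $\alpha=1/2$. If $k$ is unbounded and $\alpha\ne1/2$, a generic distribution in $\mathcal P$ satisfies*

$$
\liminf_{n\to\infty}R(\widehat\mu_k,\psi)=0\quad\text{for every measurable }\psi:[0,1]^p\to[0,1]. \tag{3}
$$

The distribution in (3) depends on neither $n$ nor $\psi$. Taking $\psi=1(\mu<1/2)$ gives

$$
\limsup_{n\to\infty} R(\widehat\mu_k,\mu)=E\big[\max\{\mu(U),1-\mu(U)\}^2\big]\ge 1/4 ,
$$

which is the largest risk that an estimator with values in $[0,1]$ can have.

The next result shows how much regularity of the design prevents this behavior.

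**Theorem 2.2.** *Assume (A1)–(A3).*

*(i) Suppose that $U$ has a density $f$. Then $\widehat\mu_k$ is consistent if $\alpha\ge1/2$, or if $\alpha<1/2$ and $\int f^{2-2\alpha}<\infty$.*

*(ii) If $\alpha<1/2$, $k$ is unbounded and $1\le r<2-2\alpha$, then a generic distribution in $\mathcal P_r$ satisfies (3).*

Thus the two weightings in [6] fail in different ways. For the standard weights the critical condition is square integrability of the density. The weights with $\alpha=1$ can fail only when there is no density. Part (i) requires neither smoothness nor a lower bound on $f$.

**Example 2.1** (Gaussian Kernels). Let $\kappa$ be Gaussian, $\alpha=0$, $b=n^{-1/(p+4)}$ and $k=\lceil\log\log n\rceil$. The $k$-fold convolution of the kernel is exactly the Gaussian kernel with bandwidth $b\sqrt k$. By Theorem 2.1, one pass with that bandwidth is universally consistent. By Theorem 2.2, for each $r<2$ there is a distribution with covariate density in $L^r$ under which $k$ passes with bandwidth $b$ satisfy (3).

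### 2.3 Bandwidth

If $\mu$ is continuous, the bias vanishes whenever the chain ends near its starting point. For the standard weights, the next result shows that $b\sqrt k\to0$ does not guarantee this once there are two covariates.

**Theorem 2.3.** *Let $\alpha=0$, and assume (A1), (A2), $b\to0$ and $nb^p\to\infty$.*

*(i) If $p\ge2$, then $\widehat\mu_k$ is consistent for every distribution with $\mu$ continuous on $[0,1]^p$ if and only if*

$$
kb^2\log(1/b)\to0. \tag{4}
$$

*If (4) fails, $\widehat\mu_k$ is inconsistent for a distribution under which $Y$ equals the first coordinate of $U$.*

*(ii) If $p=1$, then $kb^2\to0$ suffices for consistency under every distribution with continuous $\mu$.*

Logarithmic corrections to the displacement of reversible chains are known from the Carne–Varopoulos bound, and Barlow and Perkins [2] showed that they can occur for chains in $\mathbb Z^p$. Theorem 2.3 shows that the correction occurs for a kernel smoother built from a sample of one fixed distribution, and that it decides consistency.

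## 3 The Use of External Constraints

Write $U=(X,Z)$, where $X$ consists of the first $q<p$ coordinates. An external dataset on $(Y,X)$ supplies an estimator $\widehat h$ of $h(x)=E(Y\mid X=x)$. We identify a function with the vector of its values at the sample points, and write $\|e\|_n^2=n^{-1}\sum_ie_i^2$.

Let $\boldsymbol P$ be the orthogonal projection onto the column space of the matrix with rows $g(X_i)^\top$, where $g$ is a vector of constraint functions. For $k\ge2$, define

$$
\widehat{\boldsymbol\mu}=S^{k-1}\boldsymbol Y+\boldsymbol P(\widehat h-S^{k-1}\boldsymbol Y),\qquad \widehat\mu_{Ck}(u)=\sum_jS_j(u)\,(\widehat{\boldsymbol\mu})_j. \tag{5}
$$

For $k=2$ and $\alpha=0$, this is the constrained estimator of [6] with equal bandwidths.

**Theorem 3.1.** *Assume (A1)–(A3), $k\ge2$, and $\|\widehat h-h\|_n=o_p(1)$ under each distribution. In particular, $\widehat h=h$ is allowed.*

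*(i) For any fixed bounded measurable $g$, $\widehat\mu_{Ck}$ is universally consistent if and only if $k$ is bounded or $\alpha=1/2$.*

*(ii) Let $\alpha<1/2$, let $k$ be unbounded, and let $1\le r<2-2\alpha$. There is a distribution in $\mathcal P_r$ with $E\{\mu(U)-h(X)\}^2>1/5$ such that*

$$
\liminf_{n\to\infty}R(\widehat\mu_{Ck},h)=0
$$

*for every choice of constraints. The constraints may depend on the data, and their number may grow with $n$.*

In part (ii) the estimator converges along a subsequence to the external regression function. It then retains nothing about $Z$, the covariate that only the internal study measured.

## 4 Appendix

### 4.1 Notation

Throughout, $n$ is large, $s=2-2\alpha$, and $C$ denotes a constant depending only on $\kappa$, $p$ and $\alpha$. Multiplying $\kappa$ by a constant does not change (1), so we assume $\kappa(u)\le e^{-2\tau\|u\|^2}$ with $\tau>0$. Choose $\kappa_0,\rho>0$ such that $\kappa(u)\ge\kappa_0$ for $\|u\|_\infty\le2\rho$.

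Partition $[0,1]^p$ into cubic *cells* of side $\ell=1/\lceil1/(\rho b)\rceil$, indexed by $c\in\mathbb Z^p$, and put $\lambda=n\ell^p\to\infty$. Let $c(i)$ be the cell of $U_i$. Let $N_c$ be the number of sample points in $c$, with $N_c=0$ outside the cube.

Write $K_{ij}=K_j(U_i)$. Then $K_{ij}\ge\kappa_0$ for points in the same or adjacent cells. For $u\in c$ and $v\in c+a$,

$$
\kappa\Big(\frac{u-v}b\Big)e^{\tau\|u-v\|^2/b^2}\le\omega_a:=\exp\{-\tau\rho^2(\|a\|_\infty-1)_+^2/4\}. \tag{6}
$$

Put $D_c=\sum_a\omega_aN_{c+a}$. Summing cell by cell, as in the covering arguments of [8] and [7], gives

$$
\kappa_0N_{c(i)}\le d_i\le D_{c(i)},\qquad \sum_cD_c\le Cn,\qquad \max_c\sum_j\frac{\omega_{c(j)-c}}{d_j}\le C. \tag{7}
$$

For $M\ge1$, call $c$ *$M$-good* if $D_c\le MN_c$. By (7), at most $Cn/M$ points lie in the other cells.

Let $\Gamma_{ij}=K_{ij}(d_id_j)^{-\alpha}$ and $w_i=\sum_j\Gamma_{ij}$. Since $S_{ij}=\Gamma_{ij}/w_i$, the chain is reversible with respect to $w$. Keeping only the cell of $i$ for the lower bound, and using Hölder's inequality and (7) for the upper bound, we get

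$$
\kappa_0N_{c(i)}D_{c(i)}^{-2\alpha}\le w_i\le d_i^{1-2\alpha}\Big(\sum_jK_{ij}/d_j\Big)^\alpha\le Cd_i^{1-2\alpha}. \tag{8}
$$

Define $\|\phi\|_w^2=\sum_iw_i\phi_i^2$ and $\mathcal E(\phi)=\frac12\sum_{i,j}\Gamma_{ij}(\phi_i-\phi_j)^2$. Since $1-x^k\le k(1-x)$ on $[-1,1]$, the spectral theorem gives Ball's inequality [1],

$$
\sum_{i,j}w_i(S^k)_{ij}(\phi_i-\phi_j)^2\le2k\,\mathcal E(\phi). \tag{9}
$$

Finally, put $\pi_i=w_i/(n\lambda^{s-1})$ and $\mathcal I_\Lambda=\{i:1/n\le\Lambda\pi_i\}$. The measure $\pi$ is invariant but need not have total mass one.

### 4.2 Proof of Theorem 2.1 and Theorem 2.2

**Step 1: Consistency.** For $k=1$, consistency follows from Lemma 5.1(a) and (c). For $k\ge2$, Lemma 5.1(a) and (b) with $\xi=\nu$ reduce it to

$$
\|S^{k-1}\boldsymbol Y-\mu\|_n=o_p(1). \tag{10}
$$

If $k$ is bounded, (10) follows by induction on the number of passes, using Lemma 5.1 with $\xi$ the empirical distribution. If $\alpha=1/2$, or under the conditions of Theorem 2.2(i), it follows from Lemma 5.2(d) with $k-1$ passes.

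**Step 2: A layered distribution.** Let $\alpha\ne1/2$, and restrict $n$ to a subsequence along which $k'=k-1\to\infty$. Fix a continuous $\psi:[0,1]^p\to[0,1]$ and a distribution $Q_0$ with $f_0,f_1$ continuous and positive. Such distributions are dense in $\mathcal P$ and in $\mathcal P_r$. Put $f=f_0+f_1$.

For a large integer $L$, *mark* the cells whose first index is a multiple of $L$. Let $\theta$ equal $H=L^\gamma$ on the marked cells and $1$ elsewhere. Choose $\gamma$ and a set $T$ as follows.

- If $\alpha<1/2$, take $1/s<\gamma<1/r$, with $r=1$ when working in $\mathcal P$. Let $T$ be the union of the marked cells.
- If $\alpha>1/2$, take $\gamma>1$ with $\gamma s<1$. Let $T$ be the union of the unmarked cells.

Under $Q_{n,L}$, let $U$ have density $f\theta/\int f\theta$, and let $P(Y=1\mid U)$ equal $\psi$ on $T$ and $f_1/f$ off $T$.

In the first case, the $L^r$ distance from $Q_0$ has upper limit $O(HL^{-1/r})$ as $n\to\infty$. In the second case, $\theta$ has period $L\ell\to0$, so the law of $U$ converges weakly to $f(u)\,du$. Moreover, $P(U\in T)\to(L-1)/(L-1+H)$. In both cases, for a metric of the relevant space,

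$$
\lim_{L\to\infty}\limsup_n\ \operatorname{dist}(Q_{n,L},Q_0)=0. \tag{11}
$$

For fixed $L$, the densities satisfy condition (iii) of Lemma 5.2.

**Step 3: The chain ends in $T$.** We show that, under $Q_{n,L}$,

$$
\lim_{L\to\infty}\limsup_nP(U_{J_{k'}}\notin T)=0. \tag{12}
$$

Below, $C_0$ may depend on $Q_0$, and $C_L$ may depend on $Q_0$ and $L$. Put $\lambda'=\lambda/\int f\theta$, and let $t_c$ be the distance from the first index of $c$ to $L\mathbb Z$. Writing $\theta_c$ for the value of $\theta$ on $c$, we have

$$
\lambda'\theta_c/C_0\le EN_c\le C_0\lambda'\theta_c,\qquad ED_c\le C_0\lambda'(1+He^{-t_c}).
$$

A *block* is a row of $L$ consecutive cells along the first axis, beginning with a marked cell. Call it *regular* if, in each of its cells, $N_c$ and $D_c$ are within a factor of two of their means.

The variances of $N_c$ and $D_c$ do not exceed their means, so a block is irregular with probability at most $C_L/\lambda$. Hence the region outside the regular blocks has volume $o_p(1)$. The histogram $\widehat f=N_c/\lambda$ has $L^2$ norm $O_p(1)$, so by the Cauchy–Schwarz inequality this region contains $o_p(n)$ points. By Lemma 5.2(c), the chain ends there with probability $o(1)$.

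Consider a regular block $\mathcal B$, and measure $w$-weights in units of $(\lambda')^s$. The following bounds come from (7) and (8).

- If $\alpha<1/2$, the marked cell has weight at least $H^s/C_0$. The other cells have total weight at most $C_0\sum_{c\subset\mathcal B}(1+He^{-t_c})^{s-1}\le C_0L$, because $0<s-1\le1$ and $H\le L$.
- If $\alpha>1/2$, the marked cell has weight at most $C_0H^s$. For large $L$, each cell with $t_c\ge L/4$ has weight at least $1/C_0$. Thus the unmarked cells have total weight at least $L/C_0$.

By the choice of $\gamma$, there are constants $\eta_L\to0$ such that

$$
w(\mathcal B\setminus T)\le\eta_L\,w(\mathcal B). \tag{13}
$$

Next, let $\bar\phi_{\mathcal B}$ be the $w$-weighted mean of a vector $\phi$ over $\mathcal B$. We claim that

$$
\sum_{i\in\mathcal B}w_i(\phi_i-\bar\phi_{\mathcal B})^2\le C_L\sum_{i,j\in\mathcal B}\Gamma_{ij}(\phi_i-\phi_j)^2. \tag{14}
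$$

Within $\mathcal B$, up to factors $C_L$, all $N_c$ and $d_i$ have order $\lambda$ and all $w_i$ have order $\lambda^{1-2\alpha}$. The left side of (14) is therefore at most $C_L\lambda^{-2\alpha}\sum_{i,j\in\mathcal B}(\phi_i-\phi_j)^2$. Join $i$ to $j$ through one point in each intervening cell, apply the Cauchy–Schwarz inequality to the increments, and average over the intervening points. This bounds the last sum by $C_L$ times its restriction to pairs in the same or adjacent cells. Such pairs have $\Gamma_{ij}\ge\lambda^{-2\alpha}/C_L$, which proves (14).

Now take $\phi^0_i=1(i\in\mathcal I_\Lambda)/(n\pi_i)$ and $\phi=S^{k'}\phi^0$. By reversibility,

$$
\pi_j\phi_j=P(J_0\in\mathcal I_\Lambda,\ J_{k'}=j\mid\text{data}).
$$

Since $\sum_i\pi_i(\phi_i^0)^2\le\Lambda$, Lemma 5.3 gives $\mathcal E(\phi)/(n\lambda^{s-1})\le C\Lambda/k'$. The regular blocks have total $\pi$-mass at most $C_L$. Summing over these blocks and using (13), (14) and the Cauchy–Schwarz inequality,

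$$
\sum_{\mathcal B}\sum_{j\in\mathcal B\setminus T}\pi_j\phi_j
\le\eta_L\sum_{\mathcal B}\pi(\mathcal B)\bar\phi_{\mathcal B}+\sum_{\mathcal B}\sum_{j\in\mathcal B}\pi_j|\phi_j-\bar\phi_{\mathcal B}|
\le\eta_L+C_L(\Lambda/k')^{1/2}.
$$

Let $n\to\infty$, then $\Lambda\to\infty$ using Lemma 5.2(a), and then $L\to\infty$. This proves (12).

**Step 4: One distribution for all $n$ and $\psi$.** Define $F_n(Q,\psi)=E_Q\|S^{k'}\boldsymbol Y-\psi\|_n^2$, and write

$$
S^{k'}\boldsymbol Y-\psi=S^{k'}(\boldsymbol Y-\mu)+S^{k'}(\mu-\psi)+(S^{k'}\psi-\psi).
$$

Under $Q_{n,L}$, the first and third terms are negligible by Lemma 5.2(d). Since $\mu=\psi$ on $T$, the second term has expected squared norm at most $P(U_{J_{k'}}\notin T)$. By (12),

$$
\lim_{L\to\infty}\limsup_nF_n(Q_{n,L},\psi)=0. \tag{15}
$$

Because $\kappa$ is continuous and $K_{ii}=\kappa(0)>0$, $F_n(Q,\psi)$ is the integral of a bounded continuous function against $Q^{\otimes n}$. It is therefore continuous in $Q$ on both $\mathcal P$ and $\mathcal P_r$. By (11) and (15), each open set

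$$
\bigcup_{n\ge N}\{Q:F_n(Q,\psi)<1/N\}
$$

is dense. Intersect these sets over $N$ and over a countable, uniformly dense family of continuous $\psi$ with values in $[0,1]$.

Let $Q$ belong to the intersection. Every measurable $\psi$ with values in $[0,1]$ is an $L^2(\nu)$ limit of members of the family, so $\liminf_nF_n(Q,\psi)=0$. Lemma 5.1(a) and (b) now give (3). ∎

### 4.3 Proof of Theorem 2.3

Here $w_i=d_i$ and $\Gamma_{ij}=K_{ij}$. For sufficiency, we may again assume $k'=k-1\ge1$ and prove (10).

**Step 1: Variance.** Let $d^{-1}$ be the vector with entries $1/d_i$. Since $S_{ij}\le1/d_i$, the variance of $(S^{k'}\boldsymbol Y)_i$ given the covariates is at most

$$
\sum_j(S^{k'})_{ij}^2\le\min\{1,(S^{k'-1}d^{-1})_i\}.
$$

Invariance gives $\sum_id_i(S^{k'-1}d^{-1})_i=n$. By (7), at most $Cn\lambda^{-1/2}$ points have $d_i<\lambda^{1/2}$. Hence $E\|S^{k'}(\boldsymbol Y-\mu)\|_n^2\le C\lambda^{-1/2}$.

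**Step 2: Bias.** By (2) and uniform continuity of $\mu$, it remains to show that $\|U_{J_{k'}}-U_{J_0}\|=o_p(1)$. Under (4), this follows from Lemma 5.4.

Suppose instead that $p=1$ and $kb^2\to0$. Call a cell $c$ *light* if $\sum_a(1+|a|)^{-2}N_{c+a}\le M\lambda$. The other cells have total length at most $C/M$. Let $\Phi(u)$ be the length of the light part of $[0,u]$, so that

$$
|u-v|\le|\Phi(u)-\Phi(v)|+C/M .
$$

For points in cells $c'\le c''$, the squared increment of $\Phi$ is at most $\ell^2(c''-c'+1)$ times the number of light cells in $[c',c'']$. For a light cell, $N_{c+a}\le M\lambda(1+|a|)^2$. Therefore

$$
\mathcal E(\Phi)\le\ell^2\sum_{c\text{ light}}\ \sum_{a,a'\ge0}\omega_{a+a'}(a+a'+1)N_{c-a}N_{c+a'}\le CM^2\lambda^2\ell .
$$

All but $n/M$ of the points have $d_i\ge\kappa_0\lambda/M$. By (9), these starting points contribute at most $CM^3k\ell^2$ to $E\{\Phi(U_{J_{k'}})-\Phi(U_{J_0})\}^2$. Letting $n\to\infty$ and then $M\to\infty$ proves (ii).

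**Step 3: A comb design.** Let $p\ge2$, and suppose that (4) fails. Restrict $n$ to a subsequence on which $k'b^2\log(1/b)\ge t_0>0$. We work in $[0,\sigma]^p$, where $\sigma\in(0,1]$ will depend only on $\kappa$, $p$ and $t_0$.

Consider $\nu_0=\sum_{v=1}^{v_0}f_v(x)\,dx\otimes\delta_{z_v}$, with each $f_v$ continuous and positive on $[0,\sigma]$ and with distinct $z_v\in[0,\sigma)^{p-1}$. Such probability measures are weakly dense among those on $[0,\sigma]^p$. Below, $C_0$ may depend on $\nu_0$ and $\sigma$, while $C$ does not. Put

$$
m=\lceil\sigma/(\rho b)\rceil,\qquad L=\lceil b^{-1/2}\rceil,\qquad \vartheta=\frac{\log(1/b)}{12m},\qquad H_i=b^{-1/3}e^{\vartheta i}.
$$

Then $H_m=b^{-5/12}=o(L)$, $L=o(H_0^2)$, and $L^2=o(\vartheta^{-2})$.

The $v$th *comb* has sites $(i,j)$, for $0\le i\le m$ and $0\le j\le L$, located at $(i\sigma/m,\ z_v+(j\sigma/m)e_1)$. Here $e_1$ is the first unit vector of $\mathbb R^{p-1}$. Give the site $(i,0)$ mass $H_i$, and give each site $(i,j)$ with $j\ge1$ mass $f_v(i\sigma/m)$. Normalizing these masses gives a distribution $\nu^{(n)}$, which converges weakly to $\nu_0$ because $H_m=o(L)$.

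Under $\nu^{(n)}$ there are $O(b^{-3/2})$ sites. Each has expected count at least $nb^{3/2}/C_0\ge b^{-1/2}$, because $nb^2\to\infty$. By Chernoff's bound, with probability tending to one all counts are within a factor of two of their means. We work on this event.

The matrix $S$ preserves vectors that are constant on each site, and we use only such vectors. Rescale all counts by a common factor so that they are within a factor of two of the unnormalized masses. This multiplies $\|\cdot\|_w^2$ and $\mathcal E$ by the same number. By (A2), the total weights $W_{ij}$ of the sites satisfy

$$
H_i^2/C\le W_{i0}\le CH_i^2,\qquad \sum_{j\ge1}W_{ij}\le C_0(L+H_i)\le C_0L,\qquad W_{ij}\ge1/C_0 .
$$

Here we used $H_{i+a}\le H_ie^{\vartheta|a|}$ and the exponentially small interaction between different combs. In $\mathcal E$, the edge from $(i,0)$ to $(i+1,0)$ has coefficient at least $H_i^2/C$, and the edge from $(i,j)$ to $(i,j+1)$ has coefficient at least $1/C_0$.

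**Step 4: The chain crosses the comb.** Let $\mathcal E_v$ be the part of $\mathcal E$ within the $v$th comb. We have

$$
H_i|\phi_{i0}-\phi_{m0}|\le\sum_{t=i}^{m-1}e^{-\vartheta(t-i)}H_t|\phi_{t0}-\phi_{t+1,0}|.
$$

Young's convolution inequality gives $\sum_iH_i^2(\phi_{i0}-\phi_{m0})^2\le C\vartheta^{-2}\mathcal E_v(\phi)$. The Cauchy–Schwarz inequality gives $\sum_i\max_j(\phi_{ij}-\phi_{i0})^2\le C_0L\,\mathcal E_v(\phi)$. Since $L=o(H_0^2)$, for large $n$,

$$
\sum_{i,j}W_{ij}(\phi_{ij}-\phi_{m0})^2\le(C\vartheta^{-2}+C_0L^2)\,\mathcal E_v(\phi)\le C\vartheta^{-2}\mathcal E_v(\phi).
$$

The bound persists when $\phi_{m0}$ is replaced by the weighted mean over the comb.

Let $W_*\ge H_m^2/(C\vartheta)$ be the smallest total weight of a comb. Summing over the combs shows that every probability density $\phi$ with respect to $W$ satisfies $\|\phi\|_w^2\le C\vartheta^{-2}\mathcal E(\phi)+1/W_*$. By Lemma 5.3,

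$$
\|S\phi\|_w^2-1/W_*\le(1-\vartheta^2/C)\,(\|\phi\|_w^2-1/W_*).
$$

Let $\phi^0$ be the density of $U_{J_0}$ with respect to $W$. Then $\|\phi^0\|_w^2\le C_0$, and $S^{k'}\phi^0$ is the density of $U_{J_{k'}}$. Since $k'\vartheta^2\ge t_0\log(1/b)/(C\sigma^2)$, we can fix $\sigma$, independently of $\nu_0$, so that

$$
\|S^{k'}\phi^0\|_w^2\le1/W_*+C_0b^3 .
$$

The set $A$ of sites with first coordinate at most $\sigma/2$ has weight at most $C_0mH_0H_m\le C_0b^{-2}$. By the Cauchy–Schwarz inequality,

$$
P(U_{J_{k'}}\in A\mid\text{data})^2\le C_0\Big(m\vartheta\frac{H_0}{H_m}+b\Big)\le C_0b^{1/12}\log(1/b)\to0. \tag{16}
$$

**Step 5: A fixed design.** Let $Y$ be the first coordinate of $U$, and define

$$
G_n(\nu)=E_\nu\Big[\frac1n\sum_i\{\sigma/2-(S^{k'}\boldsymbol Y)_i\}_+^2\Big].
$$

This function is weakly continuous in $\nu$, and $G_n(\nu^{(n)})\to0$ by (2) and (16). As in Step 4 of Section 4.2, a generic $\nu$ on $[0,\sigma]^p$ has $\liminf_nG_n(\nu)=0$. Choose such a $\nu$ in the nonempty open set where $E_\nu Y<\sigma/4$.

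By Lemma 5.1, $\{\sigma/2-\widehat\mu_k(U_0)\}_+=o_p(1)$ along a subsequence, for an independent $U_0\sim\nu$. Since $E\mu(U_0)<\sigma/4$, the estimator is inconsistent. ∎

### 4.4 Proof of Theorem 3.1

(i) Let $\Pi$ be the projection in $L^2(\nu)$ onto the span of the components of $g$. Then $\Pi h=\Pi\mu$. Suppose that $\|S^{k-1}\boldsymbol Y-\psi\|_n=o_p(1)$ along a subsequence, for a bounded $\psi$. After removing components of $g$ that are redundant $\nu$-almost everywhere, the law of large numbers gives $\|\boldsymbol P(h-\psi)-\Pi(h-\psi)\|_n=o_p(1)$. Since $\boldsymbol P$ is a contraction, (5) and Lemma 5.1 give

$$
R\big(\widehat\mu_{Ck},\ \mu+(I-\Pi)(\psi-\mu)\big)\to0
$$

along that subsequence.

If $k$ is bounded or $\alpha=1/2$, then (10) allows $\psi=\mu$ along the full sequence. Otherwise, take a generic distribution from Step 4 of Section 4.2. We may require it to have full support, which is also a generic property in $\mathcal P$. Then $L^2(\nu)$ is infinite dimensional, so some $\psi$ with values in $[0,1]$ has $(I-\Pi)(\psi-\mu)\ne0$. Consistency fails.

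(ii) For any orthogonal projection $\boldsymbol P$,

$$
\|\widehat{\boldsymbol\mu}-h\|_n\le\|S^{k-1}\boldsymbol Y-h\|_n+\|\widehat h-h\|_n .
$$

Step 4 of Section 4.2 with $\psi=h$, followed by Lemma 5.1, gives $\liminf_nR(\widehat\mu_{Ck},h)=0$ for a generic $Q\in\mathcal P_r$.

Let $Q_*$ make $U$ uniform and $Y$ the indicator that its last coordinate exceeds $1/2$. Choose the generic $Q$ within total variation distance $1/50$ of $Q_*$. Then $E_Q\{Y-h(X)\}^2\ge1/4-1/50$ and $E_Q\{Y-\mu(U)\}^2\le1/50$. Their difference is $E_Q\{\mu(U)-h(X)\}^2$, which exceeds $1/5$. ∎

## 5 Some Lemmas

**Lemma 5.1** (One pass). *Assume (A1), (A2), $b\to0$ and $nb^p\to\infty$. The distribution of $(Y,U)$ may depend on $n$. Let $\xi$ be either $\nu$ or the empirical distribution of $U_1,\dots,U_n$, and draw $U_0$ from $\xi$ given all the data. Then the following quantities are $o_p(1)$:*

*(a) $\sum_jS_j(U_0)\psi(U_j)-\psi(U_0)$, for continuous $\psi$, and for every $\psi\in L^2(\nu)$ if $\nu$ does not depend on $n$;*

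*(b) $\sum_jS_j(U_0)|e_j|$, for any data-dependent vector with $\|e\|_n=o_p(1)$;*

*(c) $\sum_jS_j(U_0)\{Y_j-\mu(U_j)\}$.*

*Proof.* Let $\mathcal G$ be the union of the $M$-good cells with $\xi(c)\le2N_c/n$. Since $E\sum_c|\nu(c)-N_c/n|\le\lambda^{-1/2}$, we have $P(U_0\notin\mathcal G)\le C/M+3\lambda^{-1/2}$. It therefore suffices to work on $\{U_0\in\mathcal G\}$ for fixed $M$.

For $u\in c\subset\mathcal G$, the denominator of $S_j(u)$ is at least $\kappa_0N_c(MN_c)^{-\alpha}$. Thus the weights sum to one, and

$$
S_j(u)\le CMK_j(u)d_j^{-\alpha}N_c^{\alpha-1}\le CMK_j(u)(d_j^{-1}+N_c^{-1}). \tag{17}
$$

It follows that $\int_{\mathcal G}S_j\,d\xi\le CM(1+\zeta_j)/n$, where $\zeta_j=nd_j^{-1}\int K_j\,d\xi$.

For the empirical distribution, $\zeta_j=1$. For $\xi=\nu$, put $x=(n-1)\int K_j\,d\nu$. Given $U_j$, the variable $d_j-\kappa(0)$ has mean $x$ and is a sum of independent variables in $[0,1]$. Chernoff's bound gives $E(\zeta_j^2\mid U_j)\le C+Cx^2e^{-x/8}\le C$. The Cauchy–Schwarz inequality now proves (b).

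By (6), (7) and (17), $\sum_jS_j(u)\|u-U_j\|\le CM^2b$ on $\mathcal G$. This proves (a) for continuous $\psi$. For $\psi\in L^2(\nu)$, choose continuous $\psi_n\to\psi$ in $L^2(\nu)$ so slowly that (a) still holds for $\psi_n$, and apply (b) to $\psi-\psi_n$.

On $\mathcal G$, the variance in (c) given the covariates is at most

$$
\sum_jS_j(u)^2\le CM\Big\{\sum_jS_j(u)/d_j+1/N_c\Big\}.
$$

The first term is $o_p(1)$ by (b), because $\|d^{-1}\|_n^2\le C/\lambda$. The integral of $1/N_c$ over $\mathcal G$ with respect to $\xi$ is at most $2/\lambda$. This proves (c). ∎

**Lemma 5.2** (Many passes). *Assume (A1)–(A3) and one of the following conditions:*

*(i) $\alpha=1/2$;*

*(ii) $\nu$ has a fixed density in $L^{\max(1,s)}$;*

*(iii) the distribution depends on $n$, and $\nu$ has a density bounded away from zero and infinity on $[0,1]^p$, uniformly in $n$.*

*Then:*

*(a) $\lim_{\Lambda\to\infty}\limsup_nP(J_0\notin\mathcal I_\Lambda)=0$.*

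*(b) $\|U_{J_k}-U_{J_0}\|=o_p(1)$.*

*(c) $P(J_k\in B)\to0$ for every data-dependent index set $B$ with $|B|=o_p(n)$.*

*(d) $\|S^k(\boldsymbol Y-\mu)\|_n=o_p(1)$, and $\|S^k\psi-\psi\|_n=o_p(1)$ for continuous $\psi$. If $\nu$ is fixed, the latter holds for every measurable $\psi$ with values in $[0,1]$.*

*Proof.* Let $\widehat f=N_c/\lambda$ on $c$. Then $E\|\widehat f-E\widehat f\|_2^2\le1/\lambda$. Let $f$ be the density in case (ii), and let $f=E\widehat f$ in case (iii). In both cases, with $s'=\max(1,s)$,

$$
\|\widehat f-f\|_{s'}=o_p(1),\qquad \lim_{A\to\infty}\sup_n\|(f-A)_+\|_{s'}=0. \tag{18}
$$

(a) In an $M$-good cell, (8) gives $n\pi_i\ge\kappa_0M^{-2}\widehat f(U_i)^{s-1}$. This settles case (i). The fraction of points with $\widehat f<1/A$ is at most $1/A$, and the fraction with $\widehat f>2A$ is at most $2\int(\widehat f-A)_+$. By (18), this settles the other cases.

(b) For an index set $B$, let $B_c$ count its points in $c$, and let $\widehat f_B=B_c/\lambda$ on $c$. Define

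$$
\Theta(B)=\int_{\widehat f>0}\widehat f_B^{\,2}\widehat f^{-2\alpha},\qquad \Theta=\int_{\widehat f>0}\widehat f^{\,s}.
$$

We have $\Theta=O_p(1)$, by Jensen's inequality if $s\le1$ and by (18) otherwise. Use (6), (7), and the Cauchy–Schwarz inequality for each $a$. With sums restricted to nonempty cells,

$$
\sum_{i\in B}\sum_j\pi_iS_{ij}\Big(1+\frac{\|U_i-U_j\|^2}{b^2}\Big)
\le\frac{C\ell^p}{\lambda^s}\sum_a\omega_a\sum_cB_cN_c^{-\alpha}N_{c+a}^{1-\alpha}
\le C\{\Theta(B)\Theta\}^{1/2}. \tag{19}
$$

Take $B=\{1,\dots,n\}$ and apply (9) to each coordinate. This gives

$$
E\{\|U_{J_k}-U_{J_0}\|^2\,1(J_0\in\mathcal I_\Lambda)\mid\text{data}\}\le C\Lambda\Theta kb^2=o_p(1).
$$

Together with (a), this proves (b).

(c) By invariance, $P(J_0\in\mathcal I_\Lambda,\ J_k\in B\mid\text{data})\le\Lambda\pi(B)$. By (a) and (19), it suffices to show that $\Theta(B)=o_p(1)$.

Suppose that $\alpha<1$. Then $\Theta(B)\le\int\widehat f_B^{\,s}$. For $s\le1$, this is at most $(|B|/n)^s$. For $s>1$, use (18) and

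$$
\|\widehat f_B\|_s\le\|(\widehat f-A)_+\|_s+(A^{s-1}|B|/n)^{1/s}.
$$

Suppose that $\alpha=1$. Given $\epsilon>0$, choose a compact set $F$ and $\delta>0$ with $\nu(F)>1-\epsilon$ and $f\ge2\delta$ on $F$. In case (iii), take $F=[0,1]^p$. Let $F^x$ denote the $x$-neighborhood of $F$. By (b), there are $x_n\to0$ with $P(U_{J_k}\notin F^{x_n})\le\epsilon+o(1)$. At this cost we may replace $B$ by its part in $F^{x_n}$. Then

$$
\Theta(B)\le\operatorname{vol}(F^{x_n+\ell\sqrt p}\setminus F)+\operatorname{vol}(F\cap\{\widehat f<\delta\})+\frac{|B|}{n\delta}=o_p(1).
$$

Since $\epsilon$ is arbitrary, (c) follows.

(d) Suppose that $|e_i|\le1$ and $\|e\|_n=o_p(1)$. Applying (c) to $\{i:|e_i|>\epsilon\}$ shows that $\|S^ke\|_n=o_p(1)$. The same holds with $k-1$ passes. By Lemma 5.1(c), we may take $e=S(\boldsymbol Y-\mu)$, which proves the first assertion. The second follows from (b). The last follows by the slow approximation used in Lemma 5.1(a), with $\psi_n$ taking values in $[0,1]$. ∎

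**Lemma 5.3.** *Under (A2), for small $b$, every configuration of sample points and every vector $\phi$,*

$$
\mathcal E(\phi)\le C(\|\phi\|_w^2-\|S\phi\|_w^2),\qquad \mathcal E(S^k\phi)\le C\|\phi\|_w^2/k.
$$

*Proof.* Put $x_i=d_i^{-\alpha}$, $A_c=\sum_{i\in c}x_i$, and

$$
\mathcal F=\langle\phi,(I+S)\phi\rangle_w=\tfrac12\sum_{i,j}\Gamma_{ij}(\phi_i+\phi_j)^2 .
$$

Keeping only pairs in the same cell and expanding the square gives $\mathcal F\ge\kappa_0\sum_iA_{c(i)}x_i\phi_i^2$. Also, $\phi_i^2+\phi_j^2\le3\phi_i^2+2(\phi_i+\phi_j)^2$. By symmetry and (6),

$$
\|\phi\|_w^2\le\sum_{i,j:\ A_{c(j)}\le A_{c(i)}}\Gamma_{ij}(\phi_i^2+\phi_j^2)\le C\sum_iA_{c(i)}x_i\phi_i^2+4\mathcal F\le C\mathcal F .
$$

Thus every eigenvalue $x$ of $S$ has $1+x\ge1/C$, and so $1-x\le C(1-x^2)$. This is the first inequality. The second follows because $x^{2k}(1-x^2)\le1/k$ on $[-1,1]$. ∎

The last lemma uses the forward and backward martingales of Lyons and Zheng [10], in the spirit of Peyre's proof of Carne's bound [11]. The telescoping argument at the start of the proof allows kernels with unbounded support.

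**Lemma 5.4.** *Let $\alpha=0$ and assume (A2). For small $b$, every configuration in $[0,1]^p$ and every $k\ge1$,*

$$
E(\|U_{J_k}-U_{J_0}\|\mid\text{data})\le Cb\,\big[\{k+\log(1/b)\}\log(1/b)\big]^{1/2}.
$$

*Proof.* All expectations are conditional on the data. Put $\Delta_t=U_{J_t}-U_{J_{t-1}}$, $V=\sum_{t=1}^kE\|\Delta_t\|^2$, and $\mathcal L=\log(\ell^{-p}/\kappa_0)\le C\log(1/b)$. By Jensen's inequality and (7),

$$
E\log(n/d_{J_0})\le\log\sum_id_i^{-1}\le\mathcal L .
$$

By (6) and (7), $\sum_jS_{ij}e^{\tau\|U_i-U_j\|^2/b^2}d_i/d_j\le C$. Another application of Jensen's inequality gives

$$
\tau b^{-2}E\|\Delta_t\|^2\le C+E\log(d_{J_t}/d_{J_{t-1}}).
$$

Summing over $t$ and using $d_i\le n$, we obtain $V\le Cb^2(k+\mathcal L)$.

Let $\mathcal H_t\ge0$ be the relative entropy of the law of $J_t$ with respect to the probabilities $d_i/\sum_jd_j$. Then $\mathcal H_0\le E\log(n/d_{J_0})\le\mathcal L$. Put $\widetilde S_{t,ji}=P(J_{t-1}=i\mid J_t=j)$. Bayes' formula and reversibility give

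$$
E\,\mathrm{KL}\big(\widetilde S_{t,J_t\cdot}\,\big\|\,S_{J_t\cdot}\big)=\mathcal H_{t-1}-\mathcal H_t .
$$

Let $\beta_t=E(\Delta_{t+1}\mid J_t)$ and $\widetilde\beta_t=E(\Delta_t\mid J_t)$. Then

$$
\beta_t+\widetilde\beta_t=\sum_i(S_{J_ti}-\widetilde S_{t,J_ti})(U_i-U_{J_t}).
$$

Factor each difference as $(\sqrt S-\sqrt{\widetilde S})(\sqrt S+\sqrt{\widetilde S})$. The squared Hellinger distance is at most the relative entropy, so the Cauchy–Schwarz inequality gives

$$
\sum_{t=1}^{k-1}E\|\beta_t+\widetilde\beta_t\|\le2(\mathcal LV)^{1/2}.
$$

Finally,

$$
2(U_{J_k}-U_{J_0})=\Delta_1+\Delta_k+\sum_{t=1}^{k-1}(\Delta_{t+1}-\beta_t)+\sum_{t=1}^{k-1}(\Delta_t-\widetilde\beta_t)+\sum_{t=1}^{k-1}(\beta_t+\widetilde\beta_t).
$$

By the Markov property, the first sum consists of forward martingale differences and the second of backward martingale differences. Each has second moment at most $V$. Hence $E\|U_{J_k}-U_{J_0}\|\le V^{1/2}(2+\mathcal L^{1/2})$, which proves the lemma. ∎

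## References

[1] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2:137–172, 1992.

[2] M. T. Barlow and E. A. Perkins. Symmetric Markov chains in $\mathbb Z^d$: how fast can they move? *Probability Theory and Related Fields*, 82:95–108, 1989.

[3] L. Bungert, J. Calder, M. Mihailescu, K. Houssou, and A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.

[4] R. R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21:5–30, 2006.

[5] P.-A. Cornillon, N. Hengartner, and E. Matzner-Løber. Recursive bias estimation and $L_2$ boosting. arXiv:0801.4629, 2008.

[6] C.-S. Dai and J. Shao. Kernel regression utilizing external information as constraints. Preprint; published version in *Statistica Sinica*, 34:1675–1697, 2024. Our descriptions refer to the preprint.

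[7] L. Devroye and A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, 23:71–82, 1989.

[8] L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*, 8:231–239, 1980.

[9] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. In *Advances in Neural Information Processing Systems*, 2022.

[10] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

[11] R. Peyre. A probabilistic approach to Carne's bound. *Potential Analysis*, 29:17–36, 2008.

[12] C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *The Annals of Statistics*, 8:240–246, 1980.

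[13] C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–620, 1977.
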